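# How Much Memory Does an Optimal First-Order Method Need? Stack Methods, a Strict Hierarchy and $H$-Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical optimized methods for smooth convex minimization store one auxiliary vector, although their design allows the whole gradient history. We show that this is a property of their performance criteria, and not a consequence of optimality.

For every horizon $N$ and every $1\le r\le N/2$, we construct a weighted sum of squared gradient norms for which the minimax optimal nonadaptive method is unique and needs exactly $r$ auxiliary vectors. Every memory up to the largest possible one is therefore necessary for some criterion. The optimal methods keep a stack of running sums, one for each edge of a concave majorant.

Their $H$-duals track a moving minimizer. For every nonincreasing schedule of drift allowances, we determine the exact minimax error over all deterministic methods. If the minimizer moves during the first half of the run, every optimal method needs $\Omega(N^{3/4})$ auxiliary vectors, even with adaptive coefficients, and this order is attained. In contrast, $O(\varepsilon^{-1}\log N)$ vectors suffice to come within a factor $1+\varepsilon$ of the optimum. For criteria that combine the function value and the gradient norm at the last iterate only, two vectors always suffice.

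## 1 Introduction

A first-order method may combine all the gradients it has seen. Yet the Optimized Gradient Method (OGM) [10], OGM-G [11], lemniscate acceleration [12], ITEM [18] and ITEM-wf [2], which are exactly optimal for various criteria, all run with a short recurrence. We study whether optimal methods always do.

Let $\mathcal F$ be the class of convex functions $f:\mathbb R^d\to\mathbb R$ with a $1$-Lipschitz gradient and a minimizer $x_\star$, and let $f_\star=f(x_\star)$. Other smoothness constants follow by scaling. A *nonadaptive* method with horizon $N$ is given by a lower-triangular matrix $H$:

$$x_{k+1}=x_k-\sum_{i=0}^{k}H_{k,i}\,g_i,\qquad g_i=\nabla f(x_i),\qquad k=0,\dots,N-1.\tag{1}$$

Vernimmen, Glineur, Goujaud and Taylor [20] define its *memory* $r(H)$ as the smallest $r$ for which (1), with arbitrary vectors $g_i$, can be written as

$$x_{k+1}=x_k-V_kc_k-d_kg_k,\qquad V_{k+1}=V_kT_k+g_kb_k^\top,\qquad V_0=0\in\mathbb R^{d\times r}.\tag{2}$$

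The $H$-dual of (1) is the method with the matrix $H^{\rm A}_{k,i}=H_{N-1-i,N-1-k}$ [9, 17]. Building on realization theory, [20, Section 2] shows that

$$r(H)=r(H^{\rm A})=\max_{1\le k\le N-1}\operatorname{rank}H_{k:N-1,\,0:k-1}.\tag{3}$$

In particular, the memory is lower semicontinuous and at most $\lfloor N/2\rfloor$. The same authors point out that this maximum is the generic value, whereas optimized methods keep turning out to have memory one. This raises the question of whether more memory can ever improve a minimax value. To our knowledge, no criterion on $\mathcal F$ was known to require even a second auxiliary vector.

We obtain the following results, which Table 1 collects.

1. **Stack methods (Section 2).** We associate a method with every nondecreasing sequence of weights. Its coefficients come from a convex program, and its memory is given by a rank formula.

2. **A strict memory hierarchy (Section 3).** For every $1\le r\le N/2$, we find increasing weights for which the stack method is the only optimal nonadaptive method for a weighted sum of squared gradient norms, and has memory exactly $r$. The lower bound persists for strongly convex functions with a large condition number.

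3. **$H$-duality applied to stack methods (Section 4).** The $H$-dual of a stack method is optimal among all deterministic methods for tracking a moving minimizer. Every optimal method must reproduce its iterates on a hard instance, so the memory lower bounds extend to adaptive coefficients.

4. **Last-iterate criteria (Section 5).** For criteria on the last iterate, memory two is enough. A conservation law reduces it to one for the gradient norm.

| Criterion | Competing methods | Memory needed for optimality | Source |
|---|---|---|---|
| Value and gradient at the last iterate | nonadaptive | at most $2$ | Thm. 5.1 |
| Weighted squared gradient norms | nonadaptive | any $1\le r\le N/2$ occurs | Thm. 3.4 |
| Tracking, suitable drift allowances | deterministic | any $1\le r\le N/2$ occurs | Cor. 4.2 |
| Tracking, drift in the first half | deterministic | $\Theta(N^{3/4})$ | Cor. 4.2 |

*Table 1: Memory of minimax optimal methods.*

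The closest work on optimality is that of Grimmer, Jo and Park [5], who prove that OGM, OGM-G and lemniscate acceleration are the unique optimal nonadaptive methods for their criteria. They factor a Performance Estimation certificate [3, 19] into triangular matrices and thereby eliminate the method. Lemma 3.3 below is their reduction, which [20] also adapts. Our tracking instance extends the hard function of Drori [1] and uses a resisting oracle [16]. Zhou, Tian, So and Cheng [21] bound a particular weighted sum of squared gradient norms with a momentum method, and Madden, Becker and Dall'Anese [13] prove tracking bounds for strongly convex functions.

Other work addresses memory in different senses. He, Mo and Wang [7] observe numerically that optimized projection-free methods use growing memory. Hallak [6] shows that discarding an oracle answer can worsen the guarantee conditional on a history. Memory–query tradeoffs such as [15] count bits and concern nonsmooth functions. For Krylov methods, the existence of optimal short recurrences is the subject of the Faber–Manteuffel theorem [4].

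Longer proofs are deferred to the appendices.

## 2 Stack methods and their memory

In Sections 2–4, the weights satisfy $0=w_0\le w_1\le\dots\le w_N$ and $w_N>0$. We set $\eta_0=\frac12$ and $\eta_k=1$ for $k\ge1$. Matrices other than $H$ are indexed by $0,\dots,N$, and $x_k^+:=x_k-g_k$.

### 2.1 Hull matrices

**Definition 2.1** (hull matrix). A lower-triangular matrix $D$, together with positive numbers $\nu_0,\dots,\nu_N$ and $\pi_1,\dots,\pi_N$, is a *hull matrix of mass $M$* if its rows sum to $M$ and the numbers $p_{jk}:=\nu_kD_{jk}$ satisfy

$$p_{jk}=\min\{\pi_{k+1},\dots,\pi_j\}\quad(k<j),\qquad \pi_k\le\min\{p_{k-1,k-1},\,p_{kk}\}\quad(k\ge1).$$

Write $h_k:=D_{kk}$, $S_j(k):=\sum_{l\ge k}D_{jl}$, and $\beta_{jk}:=w_j(p_{jk}-p_{j,k-1})$ for $1\le k\le j$. The matrix is *feasible* if

$$\sum_{j\ge k}w_jD_{jk}^2\le2\eta_kh_k\qquad(0\le k\le N).\tag{4}$$

It is *balanced* if (4) holds with equality and

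$$\sum_{j\ge k}\beta_{jk}=\nu_k\qquad(1\le k\le N).\tag{5}$$

The definition gives

$$p_{ji}=\min\{p_{jk},p_{ki}\}\qquad(i\le k\le j).\tag{6}$$

Thus $p_{jk}$ is nondecreasing in $k$ and nonincreasing in $j$, so that $\beta_{jk}\ge0$ and $S_j(k)\ge h_k$. If $p_{jk}>p_{j,k-1}$, then rows $j$ and $k$ agree on the columns $i<k$, and $S_j(k)=h_k$.

Let $D'$ be any lower-triangular matrix with row sums $M'$ and tail sums $S'_j(k)$. Summation by parts gives

$$\sum_{j\ge k}w_jp_{jk}D'_{jk}=M'\sum_jw_jp_{j0}+\sum_{j\ge k\ge1}\beta_{jk}S_j'(k).\tag{7}$$

If $D$ is balanced and $D'=D$, the last sum is $\sum_{k\ge1}\nu_kh_k$, and the left-hand side is $\nu_0M+2\sum_{k\ge1}\nu_kh_k$. Hence

$$E:=\sum_{j\ge k}\nu_kw_jD_{jk}^2=M\Bigl(2\sum_jw_jp_{j0}-\nu_0\Bigr).\tag{8}$$

The name comes from the following construction.

**Lemma 2.2** (concave majorants). *Let $\nu_k>0$, $\tau_k:=\sum_{l<k}1/\nu_l$, and $v_0=M>v_k>0$ for $k\ge1$. Let $C_j$ be the least concave majorant of the points $(\tau_0,v_0),\dots,(\tau_j,v_j),(\tau_{j+1},0)$. Then $D_{jk}:=C_j(\tau_k)-C_j(\tau_{k+1})$ defines a hull matrix of mass $M$ with $h_k\ge v_k$.*

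**Proposition 2.3** (existence). *Every sequence of weights admits a balanced hull matrix.*

*Proof of Lemma 2.2 and Proposition 2.3.* See Appendix A.1. ∎

### 2.2 The method

**Definition 2.4** (stack method). Let $D$ be a feasible hull matrix and $\Gamma:=D^\top\operatorname{Diag}(w)D$. Let $K$ be lower triangular, with $K_{ki}=\Gamma_{ki}$ for $i<k$ and $K_{kk}=h_k$. Define vectors $a_k$ by $g_j=\sum_{k\le j}D_{jk}a_k$. The *stack method* of $D$ is

$$x_k^+-x_{k-1}^+=-\sum_{i\le k}K_{ki}a_i,\qquad x_{-1}^+:=x_0.\tag{9}$$

The matrix $X:=KD^{-1}$ has a unit diagonal, so $g_k$ cancels in (9). The method therefore has the form (1), with $H_{k,i}=X_{k+1,i}$ for $i<k$ and $H_{k,k}=1+X_{k+1,k}$.

By (6), later steps use $a_0,\dots,a_k$ only through the sums of the $a_i/\nu_i$ over the intervals on which $p_{ki}$ is constant. These intervals are the edges of the $k$-th majorant. At each iteration, some of the most recent edges may merge and a new one is added, so the sums are kept in a stack.

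**Proposition 2.5** (memory of a stack method). *The stack method satisfies*

$$r(H)\le\max_{1\le k\le N-1}\bigl(\operatorname{rank}p_{k:N,\,0:k}-1\bigr),$$

*with equality if $D$ is balanced.*

*Proof.* The $k$-th block in (3) is $X_{k+1:N,\,0:k-1}$. Let $I=\{0,\dots,k\}$ and $J=\{k+1,\dots,N\}$. Since $K_{JI}=\Gamma_{JI}=\Gamma_{JJ}D_{JJ}^{-1}D_{JI}$, block inversion gives

$$X_{JI}=(\Gamma_{JJ}-K_{JJ})\,D_{JJ}^{-1}D_{JI}D_{II}^{-1}.$$

If $D$ is balanced, the first factor is the invertible matrix $K_{JJ}^\top$. The first $k$ columns of $D_{II}^{-1}$ span the kernel of the nonzero row $D_{k,I}$. On this kernel, $D_{JI}$ has rank $\operatorname{rank}D_{k:N,\,0:k}-1$. Finally, $D$ and $p$ differ by a scaling of the columns. ∎

### 2.3 Large, polynomial and logarithmic memory

The next three propositions are proved in Appendices A.2–A.4.

**Proposition 2.6** (prescribed memory). *Let $1\le r\le N/2$. There are weights $0<w_1<\dots<w_N$ and a balanced hull matrix whose stack method has memory $r$, and such that*

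$$8M\sum_{j>k\ge1}\beta_{jk}<\kappa:=\min_{k\ge1}\ \nu_k\min\{h_k,\ w_kh_k^2/8\}.\tag{10}$$

**Proposition 2.7** (flat weights). *Let $m\ge2$ and $N\ge m+13m^{3/4}$. Let the last $m$ weights equal $1$ and the others $0$. The stack method of every balanced hull matrix satisfies*

$$m^{3/4}/54-1\le r(H)\le13m^{3/4}+2.$$

**Proposition 2.8** (logarithmic memory). *Let $M$ be the mass of a balanced hull matrix, and let $0<\varepsilon\le1$. Some feasible hull matrix of mass $M/(1+2\varepsilon)$ has a stack method of memory at most $\lceil\log_{1+\varepsilon}(2(N+1)^3)\rceil$.*

## 3 A strict memory hierarchy

This section considers the criterion

$$\mathcal G_w(H):=\sup_{f\in\mathcal F,\ f(x_0)>f_\star}\ \frac{\sum_{j=1}^Nw_j\|\nabla f(x_j)\|^2}{2(f(x_0)-f_\star)}.$$

Let $\phi_k:=f(x_k)-f_\star-\frac12\|g_k\|^2$, $\phi_\star:=0$ and $g_\star:=0$. Every $f\in\mathcal F$ satisfies the interpolation inequalities

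$$I_{ij}:=\phi_i-\phi_j-\langle g_j,x_i^+-x_j^+\rangle\ge0,\qquad i,j\in\{0,\dots,N,\star\}.$$

Conversely, any data that satisfy them come from a function of $\mathcal F$ [19].

### 3.1 Worst-case guarantee

**Lemma 3.1** (signs). *Let $D$ be a hull matrix and $a_{N+1}:=g_N/M$. There are $\lambda_{ji}\ge0$ such that, identically in $g_0,\dots,g_N$,*

$$a_j-a_{j+1}=\sum_{i\ne j}\lambda_{ji}(g_j-g_i)\qquad(0\le j\le N).$$

*Proof.* See Appendix B.1. ∎

In view of (6), this is a triangular analogue of the sign pattern of inverse ultrametric matrices [14].

**Theorem 3.2** (rate of a stack method). *The stack method of a feasible hull matrix of mass $M$ satisfies $\mathcal G_w(H)\le1/M$.*

*Proof.* The left-hand sides in Lemma 3.1 add up to $(g_0-g_N)/M$. Hence $\sum_i(\lambda_{ji}-\lambda_{ij})$ equals $1/M$ for $j=0$, $-1/M$ for $j=N$, and $0$ otherwise. Collecting the terms in each $x_j^+$ gives

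$$0\le\sum_{j\neq i}\lambda_{ji}I_{ji}=\frac{\phi_0-\phi_N}M-\sum_{k=1}^N\langle a_k,x_{k-1}^+-x_k^+\rangle .$$

By (9), (4) and $a_0=g_0/M$, the last sum is at least

$$\frac12\sum_{k,i}\Gamma_{ki}\langle a_k,a_i\rangle-\frac M2\|a_0\|^2=\frac12\sum_jw_j\|g_j\|^2-\frac{\|g_0\|^2}{2M}.$$

The claim follows from $\phi_N=I_{N\star}\ge0$ and $2\phi_0+\|g_0\|^2=2(f(x_0)-f_\star)$. ∎

### 3.2 Minimax optimality and uniqueness

Write an arbitrary method (1) as $x_k^+=x_0-\sum_{i\le k}W_{ki}g_i$, with $W$ unit lower triangular. The next lemma also serves Section 5.

**Lemma 3.3** (factored certificates, after [5]). *Let $d\ge N+2$, $\omega_j\ge0$ and $c,\rho\ge0$. Let either $\tau=1$, or $\tau=\rho=0<c$. Suppose that, for some $t<1$, the method satisfies on $\mathcal F$*

$$2\rho\phi_N+\sum_j\omega_j\|g_j\|^2\le t\bigl(\tau\|x_0-x_\star\|^2+2c(f(x_0)-f_\star)\bigr).$$

*Then there is a matrix $\Lambda=P^{-\top}\operatorname{Diag}(\delta)R^{-1}$ with negative off-diagonal entries, $\Lambda\mathbf 1>\rho e_N-ce_0$, and the following properties.*

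*(a) $P$ and $R$ are nonnegative and unit lower triangular, $0<R^{-1}\mathbf 1\le\mathbf 1$, and $\delta_k>0$ for $k\ge1$. Both $\Lambda^\top\mathbf 1$ and $\delta_0$ are zero if $\tau=0$, and positive if $\tau=1$.*

*(b) $P_{jk}$ is the probability that a strictly decreasing Markov chain started at $j$ visits $k$. At $k$, this chain stops with probability $(P^{-1}\mathbf 1)_k$. If $\tau=0$, it stops only at $0$.*

*(c) With $Y:=\operatorname{Diag}(\delta)P^{-1}WR$ and $\chi:=\operatorname{Diag}(\delta)P^{-1}\mathbf 1$,*

$$Z:=Y+Y^\top+ce_0e_0^\top-R^\top\operatorname{Diag}(\omega)R-\chi\chi^\top\succeq0.$$

*(d) For $1\le k\le j$, $\ P_{jk}/\delta_k\le\sum_{l=k}^jR_{jl}P_{jl}/\delta_l$.*

*Proof.* See Appendix B.2. ∎

Since $Y$ is lower triangular with diagonal $\delta$, the diagonal of $Z$ does not involve the method.

**Theorem 3.4** (memory hierarchy). *Let $1\le r\le N/2$ and $d\ge N+2$. There are weights $0<w_1<\dots<w_N$ such that $\mathcal G_w$ has a unique minimizer $H^\star$, and $r(H^\star)=r$. Moreover,*

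$$\inf_{r(H)<r}\mathcal G_w(H)>\mathcal G_w(H^\star).$$

The difficulty is that a certificate can bypass an iterate, as when a method re-evaluates an earlier point. The numbers $1-\theta_k$ below measure this, and (10) ensures that it never pays.

*Proof.* Take $w$ and $D$ from Proposition 2.6, and let $H^\star$ be the stack method. Consider any $H$ and any $0<M'\le2M$ with $\mathcal G_w(H)<1/M'$. Apply Lemma 3.3 with $\tau=\rho=0$, $\omega=w$ and $c=1/M'$, so that $\chi=0$. Set

$$v:=M'R^{-1}\mathbf 1,\qquad D'_{jk}:=R_{jk}v_k,\qquad\theta_k:=\delta_kv_k.$$

The rows of $D'$ sum to $M'$, and $0<D'_{kk}=v_k\le M'=v_0$. The diagonal of $Z$ gives

$$\sum_jw_jD_{jk}'^2+v_k^2Z_{kk}=\begin{cases}M',&k=0,\\2\theta_kv_k,&k\ge1.\end{cases}\tag{11}$$

The vector $M'\Lambda\mathbf 1+e_0$ is a probability distribution, and $\theta=M'P^\top\Lambda\mathbf 1$. For $k\ge1$, $\theta_k$ is therefore the probability that the chain started from this distribution visits $k$.

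Let $\epsilon:=\sum_{k\ge1}(1-\theta_k)$. The chain visits all of $1,\dots,N$ with probability at least $1-\epsilon$. Thus $\theta_k\ge1-\epsilon$ and $P_{jk}\ge1-\epsilon$ for $1\le k\le j$. If $\epsilon<1$, part (d) gives $(1-\epsilon)^2v_k\le S_j'(k)$. In all cases,

$$S'_j(k)-v_k\ge-2\epsilon v_k\ge-4M\epsilon.\tag{12}$$

Let $Q:=\sum_{j\ge k}\nu_kw_j(D'_{jk}-D_{jk})^2$. Multiply (11) by $\nu_k$, sum over $k$, and expand the squares around $D$. With (7), (8) and (5), this gives

$$\frac EM(M-M')=Q+\sum_k\nu_kv_k^2Z_{kk}+2\sum_{k\ge1}\nu_kv_k(1-\theta_k)+2\sum_{j>k\ge1}\beta_{jk}\bigl(S'_j(k)-v_k\bigr).$$

Distinguishing the cases $v_k\ge h_k/2$ and $v_k<h_k/2$ shows that, for $k\ge1$,

$$\tfrac12\nu_kw_k(v_k-h_k)^2+2\nu_kv_k(1-\theta_k)\ge\kappa(1-\theta_k).$$

Together with (12), we obtain

$$\frac EM(M-M')\ge\frac Q2+\sum_k\nu_kv_k^2Z_{kk}+\Bigl(\kappa-8M\sum_{j>k\ge1}\beta_{jk}\Bigr)\epsilon.\tag{13}$$

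By (10), $M'\le M$. Hence $\mathcal G_w\ge1/M$ everywhere, and $H^\star$ is optimal by Theorem 3.2.

Now take any sequence of methods with $\mathcal G_w(H)\to1/M$, and choose $M'\to M$. By (13), $Q\to0$ and $\epsilon\to0$. Since $w_j>0$ for $j\ge1$, we get $D'\to D$, $R\to D\operatorname{Diag}(h)^{-1}$, $\delta_k\to1/h_k$ for $k\ge1$, and $P_{jk}\to1$ for $k\le j$.

The diagonal of $Z\succeq0$ also tends to zero, so $Z\to0$. Therefore $Y_{ki}\to K_{ki}/(h_kh_i)$ for $k\ge1$. It follows that $P^{-1}W\to KD^{-1}$, since row $0$ is $e_0^\top$ in both matrices. This means that $H\to H^\star$.

A constant sequence gives uniqueness. Lower semicontinuity of the memory gives the strict inequality. ∎

**Corollary 3.5** (strongly convex functions). *For these weights and all sufficiently small $\mu>0$, restrict the supremum in $\mathcal G_w$ to $\mu$-strongly convex functions. The infimum over methods of memory less than $r$ remains strictly larger than the infimum over all nonadaptive methods.*

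*Proof.* See Appendix B.3. ∎

## 4 $H$-duality applied to stack methods: tracking a moving minimizer

Reversing time turns a criterion that measures many iterates into a problem in which uncertainty enters at many iterations.

Let $f\in\mathcal F$ be minimized at $0$, and let $x_0^\star,\dots,x_N^\star$ be unknown points. At time $k<N$, the oracle returns $f(x_k-x_k^\star)$ and $g_k=\nabla f(x_k-x_k^\star)$. A deterministic method starts at $x_0$ and chooses $x_1,\dots,x_N$ as arbitrary functions of the previous answers.

Let $\xi_0:=x_0-x_0^\star$ and $\xi_j:=x_{j-1}^\star-x_j^\star$. Given *drift allowances* $\sigma_0\ge\dots\ge\sigma_N=0$ with $\sigma_0>0$, the criterion is the worst case of

$$\frac{2\bigl(f(x_N-x_N^\star)-f_\star\bigr)}{\mathcal E},\qquad\mathcal E:=\sum_{j:\,\sigma_j>0}\frac{\|\xi_j\|^2}{\sigma_j}>0,\tag{14}$$

where $\xi_j=0$ whenever $\sigma_j=0$. For a method (1), this is the same as minimizing a fixed function while the error $\xi_j$ is added to the $j$-th update. We set $w_j:=\sigma_{N-j}$.

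**Theorem 4.1** (minimax value and rigidity). *(i) The $H$-dual of the stack method of a feasible hull matrix of mass $M$ has worst case at most $1/M$.*

*Suppose further that the hull matrix is balanced and $d\ge2N+1$.*

*(ii) Every deterministic method has worst case at least $1/M$.*

*(iii) Every deterministic method that attains $1/M$ has an instance on which $g_0,\dots,g_{N-1}$ are linearly independent and its iterates satisfy (1) with the matrix $H^{\rm A}$.*

When only $\sigma_0$ is positive, (i) and (ii) recover the optimality of OGM [1, 10].

We say that an adaptive method *stores $r$ vectors* if it runs (2) with coefficients that may depend arbitrarily on everything it has observed.

**Corollary 4.2** (memory of optimal tracking). *Let $d\ge2N+1$.*

*(i) For every $1\le r\le N/2$, there are allowances for which the fewest vectors stored by an optimal deterministic method is exactly $r$.*

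*(ii) If $\sigma_j=1$ for $j<N/2$ and $\sigma_j=0$ otherwise, this number is $\Theta(N^{3/4})$.*

*(iii) For all allowances and $0<\varepsilon\le1$, a nonadaptive method of memory $O(\varepsilon^{-1}\log(N+1))$ is optimal up to the factor $1+\varepsilon$.*

*Proof.* Freeze the coefficients that an optimal method uses on the instance of Theorem 4.1(iii). The gradients are independent, so these coefficients give a recurrence (2) for $H^{\rm A}$. By (3), the method stores at least $r(H)$ vectors, and $H^{\rm A}$ attains this number. The three claims now follow from Propositions 2.6, 2.7 and 2.8. ∎

### 4.1 Worst-case guarantee

Set $\alpha_{jk}:=D_{N-j,N-k}$, which vanishes for $j>k$, and

$$\tilde\Gamma_{kl}:=\sum_j\sigma_j\alpha_{jk}\alpha_{jl},\qquad\lambda_{ik}:=\alpha_{i+1,k}-\alpha_{ik}\ge0\quad(i<k).$$

Anti-transposing $H$ amounts to anti-transposing $X=KD^{-1}$, which reverses the product. The $H$-dual is thus

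$$\sum_{j\le k}\alpha_{jk}(x_j^+-x_{j-1}^+)=-\alpha_{kk}g_k-\sum_{l<k}\tilde\Gamma_{kl}g_l.$$

With $y_k:=x_k^+-x_k^\star$ and $y_{-1}:=0$, we have $y_j-y_{j-1}=x_j^+-x_{j-1}^++\xi_j$. The recurrence becomes

$$\alpha_{kk}y_k-\sum_{i<k}\lambda_{ik}y_i=\sum_j\alpha_{jk}\xi_j-\alpha_{kk}g_k-\sum_{l<k}\tilde\Gamma_{kl}g_l.\tag{15}$$

*Proof of Theorem 4.1(i).* Use the interpolation inequalities of $f$ at the points $x_k-x_k^\star$, with the weight $\lambda_{ik}$ on $I_{ik}$ and $\alpha_{0k}$ on $I_{\star k}$. The weights entering $k$ sum to $\alpha_{kk}$. Those leaving $i<N$ sum to $M-(M-\alpha_{ii})=\alpha_{ii}$. All function values therefore cancel, except for $-\alpha_{NN}\phi_N=-M\phi_N$.

With $G_j:=\sum_k\alpha_{jk}g_k$, (15) and (4) give

$$\begin{aligned}M\phi_N&\le\sum_k\Bigl\langle g_k,\ \alpha_{kk}y_k-\sum_{i<k}\lambda_{ik}y_i\Bigr\rangle\\&=\sum_j\Bigl(\langle G_j,\xi_j\rangle-\frac{\sigma_j}2\|G_j\|^2\Bigr)+\sum_k\Bigl(\frac{\tilde\Gamma_{kk}}2-\alpha_{kk}\Bigr)\|g_k\|^2\le\frac{\mathcal E}2-\frac M2\|g_N\|^2.\qquad∎\end{aligned}$$

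### 4.2 The hard instance

Let $D$ be balanced and $n_k:=\nu_{N-k}$. For orthonormal vectors $u_0,\dots,u_N$, set

$$\gamma_k:=\sqrt{n_k}\,u_k,\qquad\xi_j:=\sigma_j\sum_k\alpha_{jk}\gamma_k,\qquad\psi(y):=\max\{0,\langle\gamma_0,y\rangle,\dots,\langle\gamma_N,y\rangle\}.$$

Let $f(z):=\min_y\{\psi(y)+\frac12\|z-y\|^2\}$. Then $f\in\mathcal F$, $f_\star=f(0)=0$ and $\mathcal E=E$. Moreover, $g=\nabla f(z)$ if and only if $g\in\partial\psi(z-g)$, and then $f(z)=\psi(z-g)+\frac12\|g\|^2$.

For $i\le k$, define the levels

$$\ell_{ik}:=\langle\gamma_k,\xi_0+\dots+\xi_i\rangle=\sum_{j\ge N-i}w_jp_{j,N-k}.$$

They are positive and nonincreasing in $k$, and

$$\ell_{kk}-n_k=\ell_{k,k+1}\quad(k<N),\qquad\lambda_{ik}>0\ \Longrightarrow\ \ell_{ik}=\ell_{i,i+1}.\tag{16}$$

The first identity is (5). For the second, $\lambda_{ik}>0$ means that $\pi_{N-i}<p_{N-i-1,N-k}$. By (6), $p_{j,N-k}=p_{j,N-i-1}$ for all $j\ge N-i$.

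**Lemma 4.3** (hidden pieces). *Let $\psi$ be built from arbitrary nonzero vectors $\gamma_i$. Suppose that each $\gamma_l$ with $l>k$ is orthogonal to all the others, that $\langle\gamma_k,\gamma_i\rangle\le\|\gamma_k\|^2$ for $i<k$, and that $\langle\gamma_k,z\rangle-\|\gamma_k\|^2\ge\langle\gamma_l,z\rangle$ for $l>k$. Then deleting the pieces $l>k$ changes neither $f(z)$ nor $\nabla f(z)$.*

*Proof.* The gradient $g$ is a convex combination of the slopes of the pieces that are active at $z-g$. For $l>k$,

$$\langle\gamma_k,z-g\rangle\ge\langle\gamma_k,z\rangle-\|\gamma_k\|^2\ge\langle\gamma_l,z\rangle\ge\langle\gamma_l,z-g\rangle.$$

If $\gamma_l$ had a positive weight, the last inequality would be strict and its piece would be inactive. ∎

*Proof of Theorem 4.1(ii).* When the method produces $x_k$, choose $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and to $x_1-x_0,\dots,x_k-x_0$. This is possible since $d\ge2N+1$, and it gives $\langle\gamma_l,x_k-x_k^\star\rangle=\ell_{kl}$ for $l\ge k$.

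By (16) and Lemma 4.3, the answer at time $k$ depends only on $x_k$ and $u_0,\dots,u_k$. The construction is therefore consistent. Keeping only the last piece of $\psi$ and using (8), we get

$$f(x_N-x_N^\star)\ge\ell_{NN}-\frac{n_N}2=\frac E{2M}.\qquad∎\tag{17}$$

### 4.3 Rigidity of optimal methods

*Proof of Theorem 4.1(iii).* Use the same resisting oracle. We show by induction that the iterates are those of $H^{\rm A}$, and that $g_i=\gamma_i$ and $\psi(y_i)=\ell_{i,i+1}$ for $i<N$.

Assume this for all $i<k$. Let $\bar x_k\in x_0+\operatorname{span}\{u_0,\dots,u_{k-1}\}$ be the point prescribed by $H^{\rm A}$, and let $\bar y_k:=\bar x_k-\gamma_k-x_k^\star$. Equation (15) reads

$$\alpha_{kk}\bar y_k-\sum_{i<k}\lambda_{ik}y_i=\sum_{l\ge k}\tilde\Gamma_{kl}\gamma_l-\alpha_{kk}\gamma_k.\tag{18}$$

*The answer at the prescribed point.* Suppose that $x_k=\bar x_k$ and $k<N$. Take inner products of (18) with $\gamma_j$, $j<k$, and with $\gamma_k$. Using (16) and $\tilde\Gamma_{kk}=2\alpha_{kk}$, we find

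$$\alpha_{kk}\langle\gamma_j,\bar y_k\rangle\le\sum_{i<k}\lambda_{ik}\psi(y_i)=\sum_{i<k}\lambda_{ik}\ell_{ik}\le\alpha_{kk}\langle\gamma_k,\bar y_k\rangle.$$

The value $\langle\gamma_k,\bar y_k\rangle=\ell_{k,k+1}$ also dominates $0$ and the later pieces. Hence $g_k=\gamma_k$ and $\psi(y_k)=\ell_{k,k+1}$.

*Every other point is suboptimal.* Suppose that $v:=x_k-\bar x_k\ne0$, where $1\le k\le N$. The vectors $u_k,\dots,u_N$ are orthogonal to $v$. Let $b_i:=\langle v,y_i\rangle$ for $i<k$ and $b_k:=\langle v,x_k-x_k^\star\rangle$. By (18),

$$\alpha_{kk}b_k-\sum_{i<k}\lambda_{ik}b_i=\alpha_{kk}\|v\|^2.\tag{19}$$

We tilt the $k$-th piece toward $v$. Let $j_0$ be the last index with $\sigma_{j_0}>0$, and let $\eta:=\eta_{N-k}$. For small $\varepsilon>0$, set $\ell'_{-1}:=0$ and

$$\ell_i':=\begin{cases}\ell_{ik}-\varepsilon b_i,&0\le i<\min\{j_0,k\},\\ \ell_{ik}-\varepsilon b_{k-1},&\min\{j_0,k\}\le i\le k.\end{cases}$$

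Define $n'$ by

$$\ell_k'+\varepsilon b_k-\eta\bigl(n'+\varepsilon^2\|v\|^2\bigr)=\ell_{kk}-\eta n_k.\tag{20}$$

Replace $\gamma_k$ by $\gamma_k':=\sqrt{n'}\,u_k+\varepsilon v$. For $j\le k$, replace the coordinate of $\xi_j$ along $u_k$ by $(\ell_j'-\ell_{j-1}')/\sqrt{n'}$. This coordinate remains zero for $j>j_0$.

The earlier answers remain valid. Indeed, for $i<k$, $\langle\gamma_k',y_i\rangle=\ell_i'+\varepsilon b_i$. This equals $\ell_{ik}\le\psi(y_i)$ unless $j_0\le i<k-1$. For those $i$, we have $\sigma_{i+1}=0$, so (16) gives $\ell_{ik}\le\ell_{i,i+2}=\ell_{i,i+1}-n_{i+1}$. The piece thus stays inactive for small $\varepsilon$, and $\lambda_{ik}=0$.

The final error is preserved as well. If $k<N$, (20) shows that Lemma 4.3 applies at time $k$ for small $\varepsilon$. It applies at later times as before, so (17) holds. If $k=N$, (20) gives (17) directly.

Finally, the only part of $\mathcal E$ that changes is $\sum_{j\le\min\{j_0,k\}}(\ell_j'-\ell_{j-1}')^2/(\sigma_jn')$. At $\varepsilon=0$, we have $\ell_j'-\ell_{j-1}'=\sigma_jn_k\alpha_{jk}$, and $\tilde\Gamma_{kk}=2\eta\alpha_{kk}$. By (20) and (19), the derivative of $\mathcal E$ at $\varepsilon=0$ is

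$$2\alpha_{kk}\bigl(\dot\ell_k'-\eta\dot n'\bigr)-2\sum_{i<k}\lambda_{ik}\dot\ell_i'=-2\alpha_{kk}\|v\|^2<0.$$

The ratio (14) then exceeds $1/M$. An optimal method must therefore choose $x_k=\bar x_k$. ∎

**Remark 4.4** (scope of the lower bounds). The memory lower bounds concern exact optimality, and we do not bound the size of the loss below the threshold. By Proposition 2.8, this loss is small once the memory is a large multiple of $\log N$. Whether bounded memory always comes within a constant factor of the optimum remains open. For $\mathcal G_w$, we prove optimality of the stack method only under (10), which the flat weights of Proposition 2.7 do not satisfy.

## 5 Last-iterate criteria need at most two vectors

For $0\le\rho\le1$ and $c\ge0$, consider the worst case on $\mathcal F$ of

$$\frac{2\rho(f(x_N)-f_\star)+(1-\rho)\|\nabla f(x_N)\|^2}{\|x_0-x_\star\|^2+2c(f(x_0)-f_\star)}.\tag{21}$$

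For $c=0$, the cases $\rho=1$ and $\rho=0$ are solved by OGM and lemniscate acceleration [5].

The notation below is local to this section and Appendix C. Maximize $M\ge0$ over

$$c=A_{-1}\le A_0\le\dots\le A_N,\qquad A_N\ge\rho M,\qquad1=B_0\ge\dots\ge B_{N+1}=0,$$

subject to

$$\alpha_k^2+M\beta_k^2\le2A_kB_k-c\,\mathbf 1_{k=0}\qquad(0\le k\le N),\tag{22}$$

where $\alpha_k:=A_k-A_{k-1}$ and $\beta_k:=B_k-B_{k+1}$.

**Theorem 5.1** (memory two). *Let $d\ge N+2$, and let $(M,A,B)$ be a maximizer. The minimax value of (21) over nonadaptive methods is $1/M$. It is attained by the following method, started from $z_0=x_0$ and $m_0=0$:*

$$\begin{gathered}a_k=\frac{g_k-m_k}{B_k},\qquad z_{k+1}=z_k-\alpha_ka_k,\qquad m_{k+1}=m_k+\beta_ka_k,\\ A_{k+1}x_{k+1}=A_kx_k^++\alpha_{k+1}z_{k+1}+(A_{k+1}-M\beta_{k+1})\,m_{k+1}.\end{gathered}\tag{23}$$

*This method stores the two vectors $z_k-x_k$ and $m_k$. If $A_N>\rho M$, in particular if $\rho=0$, then*

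$$A_k(x_k^+-z_{k+1})=MB_{k+1}m_{k+1}\qquad(k<N),\tag{24}$$

*and the single vector $m_k$ suffices.*

*Proof.* See Appendix C. ∎

Identity (24) comes from a conserved quantity, which reflects that (22) is homogeneous in $(A,B)$ for $k\ge1$. For OGM, the reduction to memory one has a different cause: $\beta_k=0$ for $k<N$, so $m_k$ vanishes.

## A Proofs for Section 2

### A.1 Concave majorants and existence

*Proof of Lemma 2.2.* The rows sum to $M$, and $h_j=C_j(\tau_j)\ge v_j$. The number $p_{jk}$ is the rate of descent of $C_j$ on $[\tau_k,\tau_{k+1}]$. It is nondecreasing in $k$, and positive because $v_k<M$ for $k\ge1$. Set $\pi_j:=p_{j,j-1}\le p_{jj}$.

On $[0,\tau_j]$, we have $C_j\ge C_{j-1}$. Let $C\le C_j$ be the least concave majorant of $C_{j-1}$ and the point $(\tau_j,h_j)$. Extended by the last segment of $C_j$, it is a concave majorant of the $j$-th data set. Hence $C=C_j$ on $[0,\tau_j]$.

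Raising the right endpoint of a concave function and taking the majorant caps its rates of descent at the new final rate. Thus $p_{jk}=\min\{p_{j-1,k},\pi_j\}$ for all $k<j$, which gives Definition 2.1. ∎

*Proof of Proposition 2.3.* Until the last paragraph, $j$ ranges over the indices with $w_j>0$. Maximize $M$ over the variables $v_k$ and $S_j(k)$, with $v_0=S_j(0)=M$ and $S_j(j+1)=0$, subject to

$$S_j(k)\ge v_k\quad(1\le k\le j),\qquad\frac12\sum_{j\ge k}w_j\bigl(S_j(k)-S_j(k+1)\bigr)^2\le\eta_kv_k\quad(0\le k\le N).$$

This program is convex and strictly feasible. Its feasible set is bounded, by backward induction on $w_j(S_j(k)-S_j(k+1))^2\le2S_j(k)$.

Truncating all variables at $M$ preserves feasibility. Indeed, no difference grows, and if $v_k>M$, the differences at $k$ are multiplied by at most $M/v_k$. We choose a maximizer with all variables at most $M$.

Let $\beta_{jk}\ge0$ and $\nu_k\ge0$ be the multipliers of the two families of constraints, and let $p_{jk}:=\nu_k(S_j(k)-S_j(k+1))$. Stationarity reads

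$$w_j(p_{jk}-p_{j,k-1})=\beta_{jk},\qquad\sum_{j\ge k}\beta_{jk}=\nu_k\quad(k\ge1),\qquad\sum_jw_jp_{j0}=1+\frac{\nu_0}2.$$

Thus $\nu_0>0$ and $0\le p_{j0}\le p_{j1}\le\cdots$.

We claim that, for every $k\ge1$, some $j\ge k$ has $p_{j,k-1}>0$. This holds for $k=1$ since $w_0=0$. Suppose that it first fails at $k\ge2$. Then $\nu_l>0$ for $l<k$, so $S_j(k)=M$ for all $j\ge k$. The claim at $k-1$ must be due to row $k-1$. Hence $w_{k-1}>0$, $\beta_{k-1,k-1}=\nu_{k-1}>0$, and $0<v_{k-1}=S_{k-1}(k-1)<M$. The tight constraint at $k-1$ gives $2/w_{k-1}=v_{k-1}<M$. But the constraint at $k$ gives $w_kM^2\le2M$, which contradicts $w_k\ge w_{k-1}$.

The claim implies that $\nu_k>0$ and $0<v_k<M$ for $k\ge1$, and that all quadratic constraints are tight. As a function of $\tau_k$, each $S_j$ is concave and bends only where it touches $v$. It is therefore the majorant $C_j$.

Lemma 2.2 completes these rows into a hull matrix. For each $k\ge1$, some $\beta_{jk}$ is positive, so $v_k=S_j(k)\ge h_k\ge v_k$. Hence $h=v$ and the matrix is balanced. ∎

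### A.2 Prescribed memory

*Proof of Proposition 2.6.* We prescribe $\pi$ and solve for $t_k=1/\nu_k$, $h_k$ and $w_1,\dots,w_{N-1}$, with $w_N=1$. Equality of the row sums, (5) and equality in (4) read

$$\begin{aligned}h_k-h_{k+1}-\pi_{k+1}t_k+\sum_{i<k}(p_{ki}-p_{k+1,i})t_i&=0&&(k<N),\\ w_k(h_k-\pi_kt_k)+t_k\sum_{j>k}w_j(p_{jk}-p_{j,k-1})&=1&&(k\ge1),\\ w_kh_k^2+t_k^2\sum_{j>k}w_jp_{jk}^2-2\eta_kh_k&=0&&(k\ge0).\end{aligned}$$

Let $\Omega_k:=\sum_{j\ge k}w_j$. For $\pi=\mathbf 1$, a solution is given by $h_N=2$, $t_N=1$ and

$$w_k=1/h_{k+1},\qquad t_k=\sqrt{h_{k+1}/\Omega_k},\qquad h_k=h_{k+1}+t_k\qquad(k=N-1,\dots,1),$$

with $t_0>0$ defined by $\Omega_1t_0^2=h_1+t_0=h_0$. Here the weights increase strictly, $p_{kk}=h_k/t_k>1$, and the left-hand side of (10) is zero.

At $\pi=\mathbf 1$, the equations of index $k$ involve only unknowns of index at least $k$. The Jacobian is thus block triangular. Up to sign, its diagonal blocks have the determinants

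$$2\Omega_1t_0-1\quad(k=0),\qquad2h_{k+1}(w_kh_k-1+t_k\Omega_{k+1})\quad(0<k<N),\qquad2\quad(k=N).$$

These are positive, since $\Omega_1t_0=h_0/t_0>1$ and $w_kh_k>1$. By the implicit function theorem, every $\pi$ near $\mathbf 1$ belongs to a balanced hull matrix with strictly increasing weights that satisfies (10) and $p_{kk}>\max_i\pi_i$.

For small $s>0$, take $\pi_i=1+s\min\{i,2r+1-i\}$ for $i\le2r$, and $\pi_i=1+s$ for $i>2r$. By (6), row $j$ of $p_{k:N,0:k}$ is determined by $p_{jk}$, which takes at most $r+1$ values. All these blocks therefore have rank at most $r+1$.

Up to the order of its rows, $p_{r:2r,\,0:r}$ is the matrix of pairwise minima of the distinct positive numbers $1+s,\dots,1+rs,p_{rr}$. Such a matrix is nonsingular. Proposition 2.5 gives $r(H)=r$. ∎

### A.3 Flat weights

*Proof of Proposition 2.7.* Let $n:=N-m+1$, so that $w_j=1$ exactly for $j\ge n$. The notation introduced here is local.

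*The shape of $\pi$.* For $1\le k<n$, (5) requires $p_{jk}>p_{j,k-1}$ for some $j>k$. Hence $\pi_1<\dots<\pi_n$.

For $k\ge n$, (5) gives $h_k\le1+\pi_k/\nu_k$, with equality if $k=N$ or $\pi_{k+1}\le\pi_k$. Suppose that $\pi_{k+1}\ge\pi_k$ for some $k\ge n$, and take the largest such $k$. Then $h_{k+1}>1$, and the row sums give $h_k=h_{k+1}+\pi_{k+1}/\nu_k>1+\pi_k/\nu_k$, a contradiction. Thus $\pi_n>\dots>\pi_N$, and equality in (4) becomes $\nu_k^2=\sum_{j\ge k}\pi_j^2$ for $k\ge n$.

We now count indices from $n$. For $1\le j\le m$ and $1\le u\le n$, let

$$a_j:=\pi_{n-1+j},\quad t_j:=\Bigl(\sum_{i\ge j}a_i^2\Bigr)^{-1/2},\quad b_u:=\pi_{n+1-u},\quad\hat\nu_u:=\nu_{n-u},\quad\hat h_u:=h_{n-u}.$$

Both $a$ and $b$ decrease, and $a_1=b_1$. Also $\hat h_0:=h_n\in(1,2]$ and $d_u:=\hat h_u-\hat h_{u-1}=b_u/\hat\nu_u$. Comparing the sum of row $n-1+j$ with that of row $n$ gives

$$\sum_ud_u\Bigl(1-\frac{a_j}{b_u}\Bigr)_++\hat h_0-1=a_j\sum_{i\le j}t_i\le\sum_{i\le j}\frac1{\sqrt{j-i+1}}\le2\sqrt m.\tag{25}$$

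Let $J(b):=\#\{j:a_j>b\}$ and $Y_u:=\sum_j\min\{a_j,b_u\}^2$. For $u<n$, (4) and (5) read

$$Y_u=2\hat h_u\hat\nu_u^2,\qquad\hat\nu_u=\int_{b_{u+1}}^{b_u}J(b)\,db.\tag{26}$$

Since $b_u^2\le Y_u\le mb_u^2$, we have $2\hat h_u/m\le d_u^2\le2\hat h_u$. With $\hat h_{u-1}\ge1$, this gives

$$\hat h_u\le4\hat h_{u-1},\qquad\sqrt{\hat h_u}-\sqrt{\hat h_{u-1}}\ge(2m)^{-1/2}\qquad(u<n).\tag{27}$$

*Two bounds on $Y_u$.* The identity $Y_u-Y_{u+1}=\int_{b_{u+1}}^{b_u}2bJ(b)\,db$ implies

$$2b_{u+1}\hat\nu_u\le Y_u-Y_{u+1}\le2b_u\hat\nu_u.$$

The upper bound gives $Y_{u+1}\ge Y_u\hat h_{u-1}/\hat h_u\ge Y_u/4$.

For $u\le n-2$, let $x:=\hat h_{u+1}\hat\nu_{u+1}/(\hat h_u\hat\nu_u)$ and $s:=d_{u+1}/\hat h_{u+1}\in(0,1)$. The lower bound reads $sx+(1-s)x^2\le1$, so $x\le1$. Hence $\hat h_uY_u$ is nonincreasing for $u<n$.

*The upper bound on the memory.* Let $U<n$ satisfy $b_U\ge a_m$. Since $Y_u/b_u^2$ is nondecreasing, every $1\le u\le U$ satisfies

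$$(a_m/b_u)^2\le Y_U/Y_u\le\hat h_u/\hat h_U.$$

If $\hat h_U\ge8$, let $u_\ast\ge0$ be the last index with $\hat h_{u_\ast}\le\hat h_U/4$. In (25) with $j=m$, the terms $u\le u_\ast$ are at least $d_u/2$, so $\hat h_{u_\ast}\le5\sqrt m$. By (27), in all cases,

$$\hat h_U\le80\sqrt m,\qquad U\le\sqrt{2m\hat h_U}<13m^{3/4}.\tag{28}$$

Since $n-1\ge13m^{3/4}$, it follows that $b_{n-1}<a_m$. Every $a_j$ thus lies in a *cell* $(b_{U+1},b_U]$ that satisfies (28).

In a block $p_{k:N,0:k}$, the columns $i<k$ with $\pi_{i+1}<a_m$ are constant, and the columns $n\le i<k$ are equal to each other. Apart from column $k$, fewer than $13m^{3/4}$ columns remain. Proposition 2.5 gives the upper bound.

*The lower bound on the memory.* Suppose that $a_j$ and $a_{j+1}$ lie in the same cell $U$, and let $\Theta:=\sum_{u\le U}1/\hat\nu_u+\sum_{i\le j}t_i$. By (25),

$$a_j\Theta=\hat h_U-1=a_{j+1}(\Theta+t_{j+1}).$$

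Since $a_{j+1}t_{j+1}\ge m^{-1/2}$, we get $a_j-a_{j+1}\ge a_j/(\sqrt m\,\hat h_U)$. Moreover, $2\hat h_U\hat\nu_U^2\le4Y_{U+1}\le4ma_j^2$. For $j\ge m/2$, it follows that

$$\int_{a_{j+1}}^{a_j}J(b)\,db=j(a_j-a_{j+1})\ge\frac{\hat\nu_U}{2\sqrt{2\hat h_U}}\ge\frac{\hat\nu_U}{26m^{1/4}}.$$

By (26), a cell contains at most $27m^{1/4}$ of the $a_j$ with $j\ge m/2$. At least $m^{3/4}/54$ cells are therefore occupied.

In $p_{n:N,0:n}$, differences of consecutive columns have the entries $\min\{a_j,b_u\}-\min\{a_j,b_{u+1}\}$. For $a_j$ in cell $U$, this entry is zero if $u<U$ and positive if $u=U$. Rows from distinct cells are thus linearly independent, and Proposition 2.5 concludes. ∎

### A.4 Logarithmic memory

*Proof of Proposition 2.8.* By (5), $\nu_k\le p_{kk}\sum_jw_j$, so $h_k\ge1/(Nw_N)$ for $k\ge1$. By (4), $w_ND_{Nk}^2\le2M$, so $M\le2(N+1)^2/w_N$.

Let $v_0:=M$. For $k\ge1$, round $h_k<M$ down to the nearest number $v_k$ of the form $M(1+\varepsilon)^{-l}$ with $l\in\mathbb N$. The $v_k$ take at most $1+\lceil\log_{1+\varepsilon}(2(N+1)^3)\rceil$ values.

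Consider the rows with $w_j>0$, subject to $S_j(0)=M$, $S_j(j+1)=0$ and $S_j(k)\ge v_k$ for $k\le j$. Minimize the coercive function $\sum_k\exp(\gamma F_k)$, where

$$F_k:=\frac1{2\eta_kv_k}\sum_{j\ge k}w_j\bigl(S_j(k)-S_j(k+1)\bigr)^2,\qquad\gamma:=\frac{\ln(N+1)}\varepsilon.$$

The balanced matrix is admissible, with $F_k\le1+\varepsilon$. The minimizer therefore has $F_k\le1+2\varepsilon$ for every $k$.

As in Appendix A.1, its optimality conditions say that its rows are the majorants of Lemma 2.2 for $\nu_k=\exp(\gamma F_k)/(\eta_kv_k)$. Dividing the resulting hull matrix by $1+2\varepsilon$ makes it feasible.

By (6), the number of distinct columns of $p_{k:N,0:k}$ is at most the number of edges of $C_k$. Since $C_k$ decreases strictly, its edges start at distinct values of $v$. Proposition 2.5 concludes. ∎

## B Proofs for Section 3

### B.1 Signs of the multipliers

*Proof of Lemma 3.1.* Since all rows of $D$ have the same sum,

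$$\begin{aligned}h_{j+1}(a_j-a_{j+1})&=g_j-g_{j+1}+\sum_{k<j}\frac{(p_{jk}-\pi_{j+1})_+}{\nu_k}(a_j-a_k)\qquad(j<N),\\ M(a_N-a_{N+1})&=\sum_{k<N}\frac{p_{Nk}}{\nu_k}(a_N-a_k).\end{aligned}$$

Fix $j$. Split $\{0,\dots,j-1\}$ into the maximal intervals $J_1<\dots<J_s$ on which $p_{jk}$ is constant. Let $m_l$ be the mean of the $a_k$ over $J_l$, with the weights $1/\nu_k$. It suffices to show that each $a_j-m_l$ lies in the cone $\mathcal C$ generated by the $g_j-g_i$, $i<j$.

Let $b:=\min J_l$, and let $\bar m_l$ be the mean of $a_b,\dots,a_j$ with the weights $D_{jk}$. Set $\bar m_{s+1}:=a_j$. Define $\omega_i$, $i\in J_l$, by the triangular system

$$\sum_{i\in J_l,\ i\ge k}\omega_ip_{ik}=1\qquad(k\in J_l).$$

Backward substitution gives $\omega_i\ge0$, because $p_{ik}\le p_{i,k+1}$.

By (6), every row $i\in J_l$ agrees with row $j$ before column $b$. Hence $g_j-g_i=\sum_{k=b}^iD_{ik}(\bar m_l-a_k)$, and

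$$\sum_{i\in J_l}\omega_i(g_j-g_i)=\Bigl(\sum_{k\in J_l}\frac1{\nu_k}\Bigr)(\bar m_l-m_l).$$

Thus $\bar m_l-m_l\in\mathcal C$. Since $\bar m_l$ is a strict convex combination of $m_l$ and $\bar m_{l+1}$, also $\bar m_{l+1}-\bar m_l\in\mathcal C$. Telescoping gives $a_j-m_l\in\mathcal C$. ∎

### B.2 Factored certificates

*Proof of Lemma 3.3.* *The certificate.* If $\tau=1$, let $\mathcal K$ be the closed convex cone of values $\phi_k$ and Gram matrices of $(x_0-x_\star,g_0,\dots,g_N)$ that satisfy all the inequalities $I_{ij}\ge0$. By interpolation, the assumed bound holds on $\mathcal K$.

If $\tau=0$, omit $x_0-x_\star$ and the inequalities $I_{\star k}\ge0$. The data are then interpolated by the Moreau envelope of $\max\{0,\max_k(\phi_k+\langle g_k,\cdot-x_k^+\rangle)\}$. This function attains a nonnegative minimum, so the bound again holds on $\mathcal K$.

The functional $\mathcal D:=\tau\|x_0-x_\star\|^2+c(2\phi_0+\|g_0\|^2)$ is positive on $\mathcal K\setminus\{0\}$, because a method started at a minimizer never moves. Since $t<1$, the functional $\mathcal D-2\rho\phi_N-\sum_j\omega_j\|g_j\|^2$ lies in the interior of the dual cone.

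That cone is the closure of the convex cone generated by the $I_{ij}$ and the positive semidefinite forms, and both have the same interior. Applying this after subtracting a small multiple of $\sum I_{ij}$, we obtain

$$\mathcal D-2\rho\phi_N-\sum_j\omega_j\|g_j\|^2=2\sum_{i\ne j}\lambda_{ij}I_{ij}+(\text{a positive semidefinite form}),$$

with $\lambda_{ij}>0$ for every retained inequality.

Set $\Lambda_{ij}:=-\lambda_{ij}$ for $i\ne j$, and $\Lambda_{jj}:=\sum_{i\ne j}\lambda_{ij}$, including $i=\star$ when it is retained. Then $(\Lambda^\top\mathbf 1)_j=\lambda_{\star j}$, which is zero if $\tau=0$. The function values give $\Lambda\mathbf 1=\rho e_N-ce_0+(\lambda_{k\star})_k$. The quadratic terms, minimized over $x_0-x_\star$, give

$$W^\top\Lambda+\Lambda^\top W+ce_0e_0^\top-\operatorname{Diag}(\omega)-\Lambda^\top\mathbf 1\mathbf 1^\top\Lambda\succeq0.\tag{29}$$

*The factorization.* Eliminate the indices $N,\dots,1$ of $\Lambda$ by Schur complements. Each step keeps the off-diagonal entries negative and keeps the column sums zero or positive, so its pivot $\delta_k$ is positive. It does not decrease the remaining row sums, since the eliminated row has a positive sum.

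This gives $\Lambda=P^{-\top}\operatorname{Diag}(\delta)R^{-1}$. Row $k\ge1$ of $R^{-1}$ is the pivot row divided by $\delta_k$, and row $k$ of $P^{-1}$ is the pivot column divided by $\delta_k$. Part (a) follows. Part (b) holds for the chain with the substochastic transition matrix $I-P^{-1}$. Congruence of (29) by $R$ gives (c).

For (d), the inverse of $\Lambda_{k:N,k:N}$ has the nonnegative entries $G_{ij}=\sum_{l\ge k}R_{il}P_{jl}/\delta_l$. For $k\ge1$, this block of $\Lambda$ is strictly diagonally dominant by rows. Column $j$ of $G$ therefore attains its maximum at $i=j$, and $G_{kj}\le G_{jj}$ is (d). ∎

### B.3 Strongly convex functions

*Proof of Corollary 3.5.* The restricted worst case of $H^\star$ is at most $1/M$. If the claim fails, there are $\mu\to0$ and methods $H$ of memory less than $r$ with restricted worst case at most $1/M+o(1)$.

Let $\tilde f\in\mathcal F$, $f:=(1-\mu)\tilde f+\frac\mu2\|\cdot-x_0\|^2$ and $\Delta:=f(x_0)-\min f\le\tilde f(x_0)-\min\tilde f$. Run $H$ on $f$, and write $\tilde g_i:=\nabla\tilde f(x_i)$. For a fixed $j\ge1$, replace $\tilde f$ by

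$$x\mapsto\min_\theta\ \sum_{i<j}\theta_i\Bigl(\tilde f(x_i)-\frac12\|\tilde g_i\|^2\Bigr)+\frac12\Bigl\|x-\sum_{i<j}\theta_i(x_i-\tilde g_i)\Bigr\|^2,$$

where $\theta$ ranges over the simplex. This function belongs to $\mathcal F$, majorizes $\tilde f$, and touches it at $x_0,\dots,x_{j-1}$. The replacement therefore leaves $x_j$ unchanged and does not increase $\Delta$.

After the replacement, the gradient of $f$ at $x_j$ is $x_j$ minus a convex combination of $x_0^+,\dots,x_{j-1}^+$. Since $w_1,\dots,w_N>0$ and $\|g_0\|^2\le2\Delta$, induction on $j$ gives $\|x_j-x_0\|=O(\sqrt\Delta)$, uniformly in $\mu$ and $\tilde f$.

The relation $g_j=(1-\mu)\tilde g_j+\mu(x_j-x_0)$ turns $H$ into a method $\tilde H$ on $\tilde f$. By the previous bound, $\mathcal G_w(\tilde H)\le1/M+o(1)$. The proof of Theorem 3.4 gives $\tilde H\to H^\star$. Inverting the relation gives $H\to H^\star$, which contradicts $r(H)<r$. ∎

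## C Proof of Theorem 5.1

The program has a compact feasible set and a positive value.

*The lower bound.* Suppose that a method has worst case below $1/M'$. Apply Lemma 3.3 with $\tau=1$, $\omega=M'e_N$, and $\rho M'$ in place of $\rho$. Write $P_k:=P_{Nk}$ and $R_k:=R_{Nk}$. The diagonal of $Z$ gives

$$\chi_k^2+M'R_k^2\le2\delta_k+c\,\mathbf 1_{k=0},\qquad\chi_0=\delta_0.\tag{30}$$

The chain started at $N$ stops at an index at most $k$ with probability $\Pi_k:=\sum_{i\le k}P_i\chi_i/\delta_i$. Hence $P_k\le\Pi_k$, $\Pi_0=P_0$ and $\Pi_N=1$. Let $G_k:=\sum_{l\ge k}R_lP_l/\delta_l$ and $s:=(1-R_0)/G_1$.

Inverting the $\{0,N\}$ block of $\Lambda^{-1}$ shows that the Schur complement of $\Lambda$ on $\{0,N\}$ has the row sums $\delta_0-sP_0$ and $s$. Elimination does not decrease row sums, so $sP_0\le c+\delta_0$ and $s>\rho M'$. Set

$$A_k:=\max\{s\Pi_k,\ c+\delta_0\}\quad(k\ge0),\qquad B_k:=sG_k\quad(k\ge1).$$

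Then $\alpha_0=\chi_0$ and $\beta_0=R_0$, so (22) at $k=0$ is (30). For $k\ge1$, we have $0\le\alpha_k\le sP_k\chi_k/\delta_k$ and $\beta_k=sP_kR_k/\delta_k$. By (30) and Lemma 3.3(d),

$$\alpha_k^2+M'\beta_k^2\le2(sP_k)(sP_k/\delta_k)\le2A_kB_k.$$

Thus $(M',A,B)$ is feasible, and $M'\le M$.

*Optimality conditions.* At a maximizer, the Fritz John conditions give multipliers $\nu_k\ge0$ for (22). They are not all zero, because $M$ is unbounded under the linear constraints alone. Let $\Phi_{N+1}\ge0$ be the multiplier of $A_N\ge\rho M$. Absorbing the multipliers of $\alpha_k\ge0$ and $\beta_k\ge0$ into numbers $\Phi_k$ and $\Psi_k$, we have

$$\Phi_k-\Phi_{k+1}=\nu_kB_k,\quad\Psi_k-\Psi_{k-1}=\nu_kA_k\ \ (k\ge1),\quad\nu_k\alpha_k=\Phi_k,\quad M\nu_k\beta_k=(\Psi_k)_+,$$

with $\Psi_k\ge0$ whenever $\beta_k>0$.

Suppose that $\nu_l>0$. Then $B_l>0$. Otherwise, the last $k$ with $B_k>0$ has $k<l$, $\Psi_k\ge0$ and $A_k>0$. This gives $\Psi_l>0$ and $\beta_l>0$, which is impossible. Hence $\Phi_i>0$ and $\nu_i>0$ for all $i\le l$.

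If moreover $l<N$ and $\nu_{l+1}=0$, then $\Phi_{l+1}=0$ and $\Psi_l\le0$. This gives $\alpha_l=B_l$ and $\beta_l=0$. Since $A_l\ge c+\alpha_l$, (22) is then strict at $l$, a contradiction.

Therefore $\nu_k,\alpha_k,B_k>0$ for all $k\le N$, and (22) is tight. Moreover, $\beta_k/\alpha_k=(\Psi_k)_+/(M\Phi_k)$ is nondecreasing.

*The upper bound.* Let $y_k:=x_k^+-x_\star$, $y_{-1}:=y_0$ and $b_k:=A_ky_k-A_{k-1}y_{k-1}$. By (23),

$$b_0=\alpha_0(z_0-x_\star-g_0),\qquad b_k=\alpha_k(z_k-x_\star)-M\beta_km_k-A_kB_ka_k\quad(k\ge1).$$

Let $\mathcal V_k:=\|z_k-x_\star\|^2+M\|m_k\|^2$. Tightness of (22) gives $2\langle a_k,b_k\rangle=\mathcal V_k-\mathcal V_{k+1}+c\|g_0\|^2\mathbf 1_{k=0}$. Since $m_{N+1}=g_N$,

$$2\sum_k\langle a_k,b_k\rangle\le\|x_0-x_\star\|^2+c\|g_0\|^2-M\|g_N\|^2.\tag{31}$$

We have $a_k=\sum_{i\le k}(g_i-g_{i-1})/B_i$, with $g_{-1}:=0$. Hence $\sum_k\langle a_k,b_k\rangle=\sum_{i,j}\Lambda_{ij}\langle y_i,g_j\rangle$ for a matrix $\Lambda$ with nonpositive off-diagonal entries and $\Lambda\mathbf 1=A_Ne_N-ce_0$. Its $k$-th column sum is

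$$\frac{A_N-A_{k-1}}{B_k}-\frac{A_N-A_k}{B_{k+1}},$$

without the second term for $k=N$. This is nonnegative because $\beta_k/\alpha_k$ is nondecreasing.

Weight $I_{ij}$ by $-\Lambda_{ij}$ and $I_{\star k}$ by this column sum. We obtain

$$\sum_k\langle a_k,b_k\rangle\ge A_N\phi_N-c\phi_0\ge\rho M\phi_N-c\phi_0.$$

With (31), the ratio (21) is at most $1/M$.

*The conservation law.* Let $J_k:=A_k\Phi_{k+1}-B_{k+1}\Psi_k$. For $k\ge1$,

$$J_k-J_{k-1}=\nu_k(\alpha_k^2+M\beta_k^2-2A_kB_k)=0.$$

If $A_N>\rho M$, then $J_N=A_N\Phi_{N+1}=0$, so all $J_k$ vanish. For $k<N$, this forces $\Psi_k\ge0$, and

$$0=J_k/\nu_k=A_k(\alpha_k-B_k)-MB_{k+1}\beta_k.$$

By (23), the difference of the two sides of (24) equals $\sum_{i\le k}\bigl(A_i(\alpha_i-B_i)-MB_{i+1}\beta_i\bigr)a_i$, which is zero. Then $z_k-x_k$ is a multiple of $m_k$, and one stored vector suffices. ∎
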